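# A short proof of the conditional distribution formula for Efron's biased coin design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional randomization tests following Efron's biased coin design can be computed from the distribution of the final number of subjects on a treatment, given the number at an earlier time. Plamadeala and Rosenberger [*Ann. Statist.* **40** (2012) 30–44] found this distribution, in nine cases, by combinatorial arguments. We prove all nine cases by one induction, which conditions on the first assignment and uses only Pascal's rule. No paths are counted, and no earlier distributional result is assumed. The argument holds for every coin bias in $[0,1]$ and gives the unconditional distribution as a special case.

## 1. Introduction

In a clinical trial, the procedure that assigns the treatments can also serve as the basis for inference. A *conditional randomization test* compares the observed assignments with other sequences having the same group sizes, each weighted by its probability under the procedure. When the trial is monitored sequentially, the group sizes at every inspection are held fixed. To sample such sequences directly, one needs the probability of reaching a prescribed group size from the current one.

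Write $T_i=1$ or $0$ according as subject $i$ receives treatment 1 or 2. Put $N_1(j)=T_1+\cdots+T_j$, and let $D_j=2N_1(j)-j$ be the imbalance. Under Efron's (1971) biased coin design $\operatorname{BCD}(p)$, with $q=1-p$, a history with $N_1(j)=m$ is followed by treatment 1 with probability

$$
\phi_{j+1}(m)=\begin{cases}p,& m<j/2,\\ 1/2,& m=j/2,\\ q,& m>j/2.\end{cases}\tag{1.1}
$$

Thus $D_j$ is a time-homogeneous Markov chain whose transitions are symmetric under a change of sign. From a nonzero state it steps toward zero with probability $p$, and from zero it steps to $\pm1$ with equal probabilities.

The exact distributions involve the ballot numbers and their weighted sums,

$$
C(x,l)=\frac{x-l}{x+l}\binom{x+l}{l},\qquad S(x,s)=\sum_{l=0}^{s}C(x,l)\,q^l .
$$

We take $C(0,0)=1$, $0^0=1$, $S(x,s)=0$ for $s<0$, and $\binom hk=0$ unless $0\le k\le h$. Let

$$
w_0=1,\qquad w_b=\tfrac12 q^{\,b-1}\quad(b\ge1).
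$$

Markaryan and Rosenberger (2010) showed that

$$
P\bigl(N_1(n)=n_1\bigr)=w_{|2n_1-n|}\;p^{s}\,S(n-s,s),\qquad s=\min(n_1,n-n_1).\tag{1.2}
$$

Their proof is an induction that conditions on the last assignment, with four cases for the final imbalance and two binomial lemmas. Plamadeala and Rosenberger (2012, Theorem 2.2) then obtained the distribution of $N_1(n)$ given $N_1(j)$; see also Plamadeala (2010). This is the theorem on which their sampling rules and information fraction for the $\operatorname{BCD}(p)$ rest. Its combinatorial proof is placed in a separate supplement, and its balanced case is evaluated by (1.2). We have not had access to the supplement or the dissertation, and we describe that proof as the published article does.

Related formulas occur in the literature on random walks with a barrier. Kac (1947) treats a reflected walk with drift by spectral methods. Lehner (1963) expresses the probabilities for a partially reflecting barrier through hypergeometric functions and counts paths by their number of reflections. The method of images is described in Feller (1968) and, for reflecting barriers, in Seki (2024). For Efron's design, Li and Deng (2026) derive the probability of a return to balance from a renewal generating function.

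The closest earlier argument to ours is that of Markaryan and Rosenberger, from whom we take the idea of combining induction with the classical recurrence for ballot numbers. Our contribution is to write the nine cases in common coordinates, fix the final imbalance, and condition on the *first* assignment. The factor $w_b$ then stays constant throughout the induction, and zero is the only state that needs separate attention. The resulting induction covers every starting point and is shorter than the published proof of the special case (1.2).

Section 2 gives the induction and the conditional distribution. Section 3 recalls how the distribution enters sequential monitoring, and Section 4 concludes. The substitutions that produce the nine published cases are listed in Appendix A.

## 2. Computation of conditional probabilities

### 2.1. Ballot numbers

For $x\ge1$ and $l\ge0$,

$$
C(x,l)=\binom{x+l-1}{l}-\binom{x+l-1}{l-1},\tag{2.1}
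$$

since the two terms are the fractions $x/(x+l)$ and $l/(x+l)$ of $\binom{x+l}{l}$. Pascal's rule therefore gives $C(x,l)=C(x-1,l)+C(x,l-1)$ for $1\le l<x$. Multiplying by $q^l$, summing, and using $C(x,0)=C(x-1,0)=1$, we obtain

$$
S(x,s)=S(x-1,s)+q\,S(x,s-1),\qquad 0\le s<x.\tag{2.2}
$$

### 2.2. Our method: Conditioning on the first assignment

Let $P_z$ denote the law of the imbalance chain started at $z$. By symmetry, it is enough to find the probability of ending at a nonnegative state.

**Theorem 2.1.** *Let $0\le p\le1$ and fix an integer $b\ge0$. For integers $h,a\ge0$ such that $s=(h-a-b)/2$ is an integer, possibly negative, define*

$$
G_h(a)=w_b\,p^{a+s}\,S(a+b+s,\,s),\qquad
K_h(a)=\left[\binom{h}{a+s}-\binom{h}{s}\right]p^{a+s}q^{b+s}.
$$

*Then*

$$
P_{-a}(D_h=b)=G_h(a),\qquad P_{a}(D_h=b)=G_h(a)+K_h(a).\tag{2.3}
$$

A term with a negative exponent has coefficient zero and is read as zero. Also $K_h(0)=0$, so the two formulas agree at $a=0$.

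**Proof.** Both sides of (2.3) are polynomials in $p$, so we may assume $0<p<1$. We use induction on $h$. For $h=0$ we have $s=-(a+b)/2$, so $G_0(a)=\mathbf 1\{a=b=0\}$ and $G_0(a)+K_0(a)=\mathbf 1\{a=b\}$, as required.

Let $h\ge1$. On conditioning on the first step and applying the induction hypothesis, it suffices to show that

$$
K_h(a)=pK_{h-1}(a-1)+qK_{h-1}(a+1),\qquad a\ge1,\tag{2.4}
$$

$$
G_h(a)=pG_{h-1}(a-1)+qG_{h-1}(a+1),\qquad a\ge1,\tag{2.5}
$$

$$
G_h(0)=G_{h-1}(1)+\tfrac12K_{h-1}(1).\tag{2.6}
$$

Passing from $(h,a)$ to $(h-1,a-1)$ leaves $s$ unchanged, while passing to $(h-1,a+1)$ replaces $s$ by $s-1$.

After division by $p^{a+s}q^{b+s}$, equation (2.4) is Pascal's rule for $\binom h{a+s}$ minus Pascal's rule for $\binom hs$.

Every term of (2.5) and (2.6) vanishes if $s<0$, so let $s\ge0$. After division by $w_bp^{a+s}$, equation (2.5) is (2.2) with $x=a+b+s$.

In (2.6) we have $h=b+2s\ge1$. The sums in $G_h(0)$ and $G_{h-1}(1)$ differ only by the term $l=s$, and (2.1) evaluates the bracket in $K_{h-1}(1)$. Hence

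$$
G_h(0)-G_{h-1}(1)=w_b\,C(b+s,s)\,(pq)^s,\qquad
\tfrac12K_{h-1}(1)=\tfrac12q^{\,b-1}\,C(b+s,s)\,(pq)^s .
$$

These agree for $b\ge1$ by the definition of $w_b$, and for $b=0$ because $C(s,s)=0$ when $s\ge1$. ∎

The two terms have a simple meaning, although the proof does not use it. A path from $-a$ to $b$ must visit zero. Reflecting it up to its first visit shows that $G_h(a)$ is also the probability of going from $a$ to $b$ by way of zero. The remainder $K_h(a)$ is the classical method-of-images expression for the probability of doing so while avoiding zero [Feller (1968)].

Setting $a=0$ in (2.3) gives (1.2). The general case is the theorem of Plamadeala and Rosenberger, which we now state with their division into cases.

**Theorem 2.2** [Plamadeala and Rosenberger (2012)]. *Let $1\le j<n$, $0\le m\le j$ and $m\le n_1\le n-j+m$. Put*

$$
u=n_1-m,\qquad v=n-j-n_1+m,\qquad u'=n_1+m-j,\qquad v'=n-n_1-m,
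$$

*and $\Delta=\binom{n-j}{u}-\binom{n-j}{u'}$. Under the $\operatorname{BCD}(p)$, the probability $P(N_1(n)=n_1\mid N_1(j)=m)$ has the following values.*

*(1) For $m<j/2$, it equals*

$$
\begin{cases}
\binom{n-j}{u}p^uq^v, & n_1<j-m,\\[3pt]
\tfrac12p^{u}q^{\,n-2n_1-1}S(v',u')+\Delta\,p^uq^v, & j-m\le n_1<n/2,\\[3pt]
p^{u}S(u,v), & n_1=n/2,\\[3pt]
\tfrac12p^{v'}q^{\,2n_1-n-1}S(u,v), & n_1>n/2.
\end{cases}
$$

*(2) For $m=j/2$, it equals $P(N_1(n-j)=u)$, which is given by (1.2).*

*(3) For $m>j/2$, it equals*

$$
\begin{cases}
\tfrac12p^{u'}q^{\,n-2n_1-1}S(v,u), & n_1<n/2,\\[3pt]
p^{v}S(v,u), & n_1=n/2,\\[3pt]
\tfrac12p^{v}q^{\,2n_1-n-1}S(u',v')+\Delta\,p^vq^u, & n/2<n_1\le n-m,\\[3pt]
\binom{n-j}{u}p^vq^u, & n_1>n-m.
\end{cases}
$$

**Proof.** Take $h=n-j$, $a=|2m-j|$ and $b=|2n_1-n|$ in Theorem 2.1. Appendix A tabulates the substitution. ∎

If $p$ is $0$ or $1$, the event $N_1(j)=m$ can have probability zero. The formulas then give the probabilities for the design started from that state.

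## 3. Application to sequential monitoring

For completeness, we recall how the sampling rules and conditional covariances of Plamadeala and Rosenberger (2012, Theorems 2.1, 3.1 and 4.1) follow. This step is theirs and needs only the Markov property.

Let the inspections occur after $r_1<\cdots<r_L$ subjects, and put $r_0=n_{10}=0$. Suppose that $A=\bigcap_{k=1}^L\{N_1(r_k)=n_{1k}\}$ has positive probability. Write $f(i,m;j,m')$ for the transition probability from $N_1(i)=m$ to $N_1(j)=m'$, which is supplied by Section 2. For $r_{k-1}\le i\le r_k$, put

$$
\alpha_k(i,m)=f(r_{k-1},n_{1(k-1)};i,m),\qquad \beta_k(i,m)=f(i,m;r_k,n_{1k}),\qquad \gamma_k=\alpha_k(r_k,n_{1k}).
$$

Consider a history of length $j$ that is compatible with $A$, where $r_{k-1}\le j<r_k$ and $N_1(j)=m$. Given this history, $A$ has probability $\beta_k(j,m)\prod_{l>k}\gamma_l$. The product cancels in Bayes' formula, leaving the sampling rule

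$$
P(T_{j+1}=1\mid T_1,\ldots,T_j,A)=\phi_{j+1}(m)\,\frac{\beta_k(j+1,m+1)}{\beta_k(j,m)}.\tag{3.1}
$$

The probability of a sequence in $A$ is a product of one factor for each block between inspections, and $P(A)=\prod_k\gamma_k$. The blocks are therefore independent given $A$, so covariances between blocks vanish. Within block $k$, summing over the states just before the assignments in question gives, for $i<j$,

$$
E(T_i\mid A)=\gamma_k^{-1}\sum_m\alpha_k(i-1,m)\,\phi_i(m)\,\beta_k(i,m+1),
$$

$$
E(T_iT_j\mid A)=\gamma_k^{-1}\sum_{m,m'}\alpha_k(i-1,m)\,\phi_i(m)\,f(i,m+1;j-1,m')\,\phi_j(m')\,\beta_k(j,m'+1).
$$

The first formula holds for every $i$ in the block. Since $T_i^2=T_i$, these moments determine the covariance matrix used in the information fraction.

## 4. Conclusions

The nine cases of the conditional distribution under Efron's design are instances of (2.3). Away from balance, its two terms satisfy the first-step equation separately, by Pascal's rule. At balance, the last summand of $G$ matches the contribution of $K$. These observations prove the conditional and unconditional distributions together.

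The argument depends on the bias being the same at every nonzero imbalance. It does not provide a formula for designs in which the bias varies with the imbalance or with time.

## Appendix A: Substitution for Theorem 2.2

By time homogeneity, the required probability is $P_{2m-j}(D_h=2n_1-n)$ with $h=n-j$. This gives part (2) at once.

Otherwise, let $a=|2m-j|$ and $b=|2n_1-n|$. By symmetry and (2.3), the probability is $G_h(a)$, with $K_h(a)$ added when the two imbalances are both positive or both negative. The parameters are as follows.

| Start | End | $s$ | $a+s$ | $b+s$ | $a+b+s$ | Probability |
|---|---|---|---|---|---|---|
| $m<j/2$ | $n_1<n/2$ | $u'$ | $u$ | $v$ | $v'$ | $w_bp^{u}S(v',u')+\Delta p^uq^v$ |
| $m<j/2$ | $n_1\ge n/2$ | $v$ | $v'$ | $u'$ | $u$ | $w_bp^{v'}S(u,v)$ |
| $m>j/2$ | $n_1\le n/2$ | $u$ | $u'$ | $v'$ | $v$ | $w_bp^{u'}S(v,u)$ |
| $m>j/2$ | $n_1>n/2$ | $v'$ | $v$ | $u$ | $u'$ | $w_bp^{v}S(u',v')+\Delta p^vq^u$ |

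The last row uses $\binom hv-\binom h{v'}=\Delta$, which holds because $u+v=u'+v'=h$.

Each row gives two lines of the theorem. In the middle rows, $n_1=n/2$ makes $w_b=1$, $v'=u$ and $u'=v$. In the first and last rows, $s<0$ means $n_1<j-m$ and $n_1>n-m$, respectively; the sum is then empty and $\Delta=\binom hu$. Since $m\le n_1\le n-j+m$, these two inequalities force $n_1<n/2$ and $n_1>n/2$, respectively, so the ranges are as stated. The remaining four lines follow on inserting $w_b=q^{\,b-1}/2$. ∎
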